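\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ol}{\overline}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[A determinant for the heuristic boundary]{A Determinant for the
Heuristic Boundary of the Brown Measure of Atomic Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X=p+iq$, where $p$ and $q$ are free Hermitian operators with finite
spectra. The Quaternionic Green's function leads to a set $\Omega_{p,q}$
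whose closure is predicted to be the boundary of the Brown measure of $X$.
Zhou proved that $\Omega_{p,q}$ lies on an explicitly computable real
algebraic curve for almost every position of the atoms. We give a short
proof by linear algebra that works for all positions and weights, and gives
the equation of such a curve as one determinant. We do not prove the
prediction itself. When $p$ and $q$ each have two atoms of equal weight, we
also give a short proof of Zhou's description of the support of the Brown
measure by the Quaternionic Green's function.
\end{abstract}

\maketitle

\section{Introduction}

Let $(M,\tau)$ be a tracial von Neumann algebra. Brown \cite{Brown} attached
to each $X\in M$ a probability measure $\mu_X$ on $\C$, which plays the role
of an eigenvalue distribution even when $X$ is not normal.

For $X=p+iq$ with $p$ and $q$ Hermitian and free, Jarosz and Nowak \cite{JN}
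proposed a non-rigorous method for finding $\mu_X$, based on the
\textit{Quaternionic Green's function}. Rigorous computations are available
when $q$ is semicircular \cite{HallHo}, when $q$ is free Poisson (under
conditions on $p$) \cite{LNSZ}, and when $p$ and $q$ have two atoms each
\cite{Zhou1}. In \cite{Zhou2}, Zhou applied the method to the following
operators:

\begin{definition}\label{def:setting}
Let $X=p+iq$, where $p,q\in M$ are Hermitian and free, with spectral measures
\[
 \mu_p=\sum_{j=1}^n a_j\delta_{\alpha_j},\qquad
 \mu_q=\sum_{l=1}^k b_l\delta_{\beta_l}.
\]
Here $a_j,b_l\ge0$, $\sum_j a_j=\sum_l b_l=1$, and the real numbers
$\alpha_j,\beta_l$ may repeat. Write $G_p(w)=\sum_j a_j/(w-\alpha_j)$ and
$G_q(w)=\sum_l b_l/(w-\beta_l)$. The set $\Omega_{p,q}$ consists of the
points $x+iy\in\C$ for which
\begin{equation}\label{eqn:system}
 G_p\Big(x+\frac mg\Big)=g,\qquad G_q\Big(y+\frac{1-m}{ig}\Big)=ig
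\end{equation}
has a solution with $m\in\R$ and $g\in\C\setminus(\R\cup i\R)$.
\end{definition}

The boundary heuristic of \cite{JN,Zhou2} predicts that $\ol{\Omega_{p,q}}$
is the boundary of the support of $\mu_X$. This prediction is neither used
nor proved here. Zhou's main theorem \cite[Theorem 6.3]{Zhou2} says that, for
fixed weights and Lebesgue almost every position of the atoms, an explicit
algorithm produces a non-zero real polynomial vanishing on $\Omega_{p,q}$.
We prove this with no exceptional set:

\begin{theorem}\label{thm:boundary}
For all atoms and weights as in Definition \ref{def:setting}, the set
$\Omega_{p,q}$ lies on a real algebraic curve. More precisely, Algorithm
\ref{alg:det} returns a non-zero polynomial $f\in\R[x,y]$, of degree
$2n^2k^2$, that vanishes on $\Omega_{p,q}$.
\end{theorem}

The only earlier proof that we know is Zhou's. It takes two successive
resultants, and removes a factor from the first by an induction on Sylvester
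determinants. It then analyzes the case in which all atoms are at the origin,
and passes to generic atoms by a measure-theoretic argument. Our proof
observes that $m$ is a real eigenvalue of an explicit matrix pencil, and that
the pencil has no real or conjugate eigenvalues far out on one ray. The first
fact is a one-line identity, and the second comes down to listing four
complex numbers. We do not claim that $f$ has minimal degree. As a
by-product, Zhou's own algorithm never returns the zero polynomial
(Corollary \ref{cor:resultant}).

The tools are classical. The pencil is a modification of Atkinson's operator
determinants for two-parameter eigenvalue problems \cite{Atkinson}.
Tensoring an eigenvalue problem with its conjugate is standard in the
stability theory of delay equations (see \cite{JH}), and moving unwanted
eigenvalues by an additive term is the usual idea of deflation. In free
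probability, Kronecker products are used for elimination in \cite{RE}. Our
eigenvector is a commutative analogue of the product of resolvents in
\cite{Lehner}, which was used in \cite[Section 1.4]{LNSZ} to find a boundary
curve in an example. The idea of testing the configuration with all atoms at
the origin is Zhou's. Here that configuration appears as the leading term of
$f$, which is why no genericity is needed.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:boundary} proves
Theorem \ref{thm:boundary} and then compares the two algorithms. Section
\ref{sec:support}, which is independent of Section \ref{sec:boundary},
gives a short proof of the other principal result of \cite{Zhou2}, the
support heuristic for two atoms of equal weight.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear algebra}
We need two standard facts.
\begin{enumerate}
\item[(F1)] Commuting idempotent matrices are simultaneously
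diagonalizable, with diagonal entries $0$ and $1$.
\item[(F2)] If square matrices $C$ and $D$ have eigenvalues $\lambda_r$ and
$\lambda'_s$, then $C\otimes I-I\otimes D$ has eigenvalues
$\lambda_r-\lambda'_s$, counted with multiplicity. (Put $C$ and $D$ in
triangular form.)
\end{enumerate}
A bar over a matrix denotes entrywise conjugation, with $x$ and $y$ treated
as real. Scalars are identified with multiples of the identity.

\subsection{Brown measure and Quaternionic Green's function}
This subsection is needed only in Section \ref{sec:support}. For $z\in\C$,
write $X_z=z-X$. The \textbf{Brown measure} of $X$ is the distributional
Laplacian $\mu_X=\frac1{2\pi}\nabla^2\,\tau(\log|X_z|)$. For $\epsilon>0$,
the \textbf{Quaternionic Green's function} at
$z_\epsilon=\left(\begin{smallmatrix}z&i\epsilon\\
i\epsilon&\ol z\end{smallmatrix}\right)$ is
\[
 \mathcal G_{\mathbf X}(z_\epsilon)=
 \begin{pmatrix}A_\epsilon&i\ol{B_\epsilon}\\
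 iB_\epsilon&\ol{A_\epsilon}\end{pmatrix},\qquad
 \begin{aligned}
 A_\epsilon&=\tau\big[(X_z^*X_z+\epsilon^2)^{-1}X_z^*\big],\\
 B_\epsilon&=-\epsilon\,\tau\big[(X_z^*X_z+\epsilon^2)^{-1}\big],
 \end{aligned}
\]
as in \cite[Definition 2.16]{Zhou2}. Both objects depend only on the
$*$-distribution of $X$.

\section{Boundary of the Brown measure}\label{sec:boundary}

In this section we state the algorithm, check that its output vanishes on
$\Omega_{p,q}$, and check that the output is real and non-zero.

\subsection{Algorithm}
Let $N=nk$, and view $\C^N$ as the space of $n\times k$ arrays
$\psi=(\psi_{jl})$. Define two averaging matrices and two diagonal matrices
by
\begin{align*}
 (P\psi)_{jl}&=\sum_{j'}a_{j'}\psi_{j'l}, &
 (S\psi)_{jl}&=(x-\alpha_j)\psi_{jl},\\
 (Q\psi)_{jl}&=\sum_{l'}b_{l'}\psi_{jl'}, &
 (T\psi)_{jl}&=i(y-\beta_l)\psi_{jl}.
\end{align*}
The matrices $P$ and $Q$ commute, and they are idempotent because each set
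of weights sums to $1$.

\begin{algorithm}\label{alg:det}
Form the $N\times N$ matrices
\[
 U=S+T,\qquad L=PT+(1-Q)S+i(P-Q)U,
\]
and return
\[
 f(x,y)=\det\big[\,i\,(L\otimes\ol U-U\otimes\ol L)\,\big].
\]
\end{algorithm}

\subsection{Proof of the theorem}
Theorem \ref{thm:boundary} is the combination of the next two propositions.

\begin{proposition}\label{prop:vanish}
If $x+iy\in\Omega_{p,q}$, then $f(x,y)=0$.
\end{proposition}

\begin{proof}
Let $(g,m)$ solve \eqref{eqn:system}. Since $g$ and $ig$ are not real,
neither are the arguments of $G_p$ and $G_q$ in \eqref{eqn:system}. Hence
the non-zero numbers
\[
 \xi_j=\frac1{g(x-\alpha_j)+m},\qquad \eta_l=\frac1{ig(y-\beta_l)+1-m}
\]
are well defined, and \eqref{eqn:system} says that
$\sum_ja_j\xi_j=\sum_lb_l\eta_l=1$. Put $\psi_{jl}=\xi_j\eta_l$. Then
$(gS+m)\psi$ and $P\psi$ both have entries $\eta_l$, while $(gT+1-m)\psi$
and $Q\psi$ both have entries $\xi_j$. Thus
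\[
 gS\psi=(P-m)\psi,\qquad gT\psi=(Q-1+m)\psi,\qquad gU\psi=(P+Q-1)\psi .
\]
Since $PQ=QP$ and $(P-Q)(P+Q-1)=0$, we obtain
\[
 gL\psi=\big[P(Q-1+m)+(1-Q)(P-m)\big]\psi=m(P+Q-1)\psi=mg\,U\psi .
\]
So $L\psi=mU\psi$. As $m$ is real,
\[
 (L\otimes\ol U-U\otimes\ol L)(\psi\otimes\ol\psi)
 =(m-\ol m)\,U\psi\otimes\ol{U\psi}=0,
\]
and the determinant vanishes.
\end{proof}

\begin{proposition}\label{prop:nonzero}
The polynomial $f$ has real coefficients, is non-zero, and has degree $2N^2$.
\end{proposition}

\begin{proof}
Conjugating the entries of $i(L\otimes\ol U-U\otimes\ol L)$ has the same
effect as exchanging the two tensor factors, which preserves the
determinant. So $f$ is real. The entries of $U$ and $L$ have degree at most
one in $(x,y)$, so $\deg f\le2N^2$.

Now put $(x,y)=(2r,r)$ and let $r\to\infty$. Then $S/r\to2$ and $T/r\to i$,
so $U/r\to2+i$ and
\[
 (2-i)L/r\longrightarrow K=(1+2i)P+(4-2i)(1-Q)+5i(P-Q).
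\]
Therefore
\[
 r^{-2N^2}f(2r,r)\longrightarrow
 \det\big[\,i\,(K\otimes I-I\otimes\ol K)\,\big].
\]
By (F1), each eigenvalue of $K$ is obtained by replacing $(P,Q)$ with
$(1,1)$, $(0,0)$, $(1,0)$ or $(0,1)$. It is therefore one of
\[
 1+2i,\qquad 4-2i,\qquad 5+5i,\qquad -5i .
\]
None of these is real and their real parts are distinct, so $K$ and $\ol K$
have no eigenvalue in common. By (F2), the limit is non-zero.
\end{proof}

This completes the proof of Theorem \ref{thm:boundary}.

\subsection{Comparison with the resultant algorithm}
This subsection is not needed for Theorem \ref{thm:boundary}. It shows that
the theorem also covers the particular polynomial constructed in
\cite[Algorithm 6.7]{Zhou2}. That algorithm clears denominators in
\eqref{eqn:system} to get
\[
 h_p=\Big(1-\sum_ja_j\xi_j\Big)\prod_j\xi_j^{-1},\qquad
 h_q=\Big(1-\sum_lb_l\eta_l\Big)\prod_l\eta_l^{-1},
\]
which are polynomials in $g,m,x,y$. It then computes
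\[
 f_1=\Res_g(h_p,h_q),\qquad f_2=\frac{f_1}{m^{n-1}(m-1)^{k-1}},\qquad
 f_3=\Res_m(\Re f_2,\Im f_2),
\]
where real and imaginary parts are taken coefficient by coefficient, and
returns $f_3$.

\begin{corollary}\label{cor:resultant}
For all atoms and weights as in Definition \ref{def:setting}, $f_2$ is a
polynomial, and $f_3$ is a non-zero polynomial vanishing on $\Omega_{p,q}$.
\end{corollary}

\begin{proof}
Write $P=P_1\otimes I$, $S=S_1\otimes I$, $Q=I\otimes Q_1$ and
$T=I\otimes T_1$. Since $P_1$ and $Q_1$ have rank one,
$h_p=\det(gS_1+m-P_1)$ and $h_q=\det(gT_1+1-m-Q_1)$. For invertible $S$ and
$T$, the product formula for the resultant and (F2) give
\[
 f_1=\det(ST)\det\big[S^{-1}(P-m)-T^{-1}(Q-1+m)\big]=\det(L'-mU),
\]
where $L'=PT+(1-Q)S$. By continuity, $f_1=\det(L'-mU)$ everywhere.

Choose a basis that diagonalizes $P$ and $Q$. In the $k-1$ rows where
$(P,Q)=(1,0)$, the matrices $L'-mU$ and $L-mU$ agree with $(1-m)U$ and
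$(1+i-m)U$, respectively. In the $n-1$ rows where $(P,Q)=(0,1)$, they agree
with $-mU$ and $(-i-m)U$. Their remaining rows are equal. Hence $f_2$ is a
polynomial, and
\begin{equation}\label{eqn:factor}
 \det(L-mU)=(m-1-i)^{k-1}(m+i)^{n-1}f_2 .
\end{equation}
At a point of $\Omega_{p,q}$, the left side has a real root $m$ by the proof
of Proposition \ref{prop:vanish}. This is a common root of $\Re f_2$ and
$\Im f_2$, so $f_3$ vanishes there.

The leading coefficient of $f_2$ in $m$ is $\pm\det U$. Its real and
imaginary parts are non-zero polynomials, because the top-degree part of
$\det U$ is $(x+iy)^N$. Fix $(x,y)\in\R^2$ where these two polynomials and
$f$ are all non-zero. By (F2), $U^{-1}L$ and its conjugate have no common
eigenvalue. By \eqref{eqn:factor}, $\Re f_2+i\Im f_2$ and $\Re f_2-i\Im f_2$
then have no common root $m\in\C$. So neither do $\Re f_2$ and $\Im f_2$,
and $f_3(x,y)\ne0$.
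\end{proof}

Equation \eqref{eqn:factor} explains the term $i(P-Q)U$ in the definition of
$L$. It moves the spurious eigenvalues $0$ and $1$ off the real axis, and so
replaces the division step of the resultant algorithm.

\section{Support of the Brown measure}\label{sec:support}

In this section we prove the support heuristic for two atoms of equal
weight. Zhou \cite[Theorem 7.1]{Zhou2} proves it by studying the inverse of
$\mathcal G_{\mathbf X}$, and considers only those $z$ for which
$\mathcal G_{\mathbf X}(z_\epsilon)$ lies in the domain of the inverse for
all small $\epsilon$. We estimate $B_\epsilon$ directly, at every $z$.

\begin{theorem}\label{thm:support}
Let $X=p+iq$, where $p$ and $q$ are Hermitian and free, with
$\mu_p=\frac12(\delta_\alpha+\delta_{\alpha'})$,
$\mu_q=\frac12(\delta_\beta+\delta_{\beta'})$, $\alpha\ne\alpha'$ and
$\beta\ne\beta'$.
\begin{enumerate}
\item If $z\notin\supp\mu_X$, then $\mathcal G_{\mathbf X}(z_\epsilon)$
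converges as $\epsilon\to0^+$, and $B_\epsilon\to0$.
\item If $z\in\supp\mu_X$, then
$\liminf_{\epsilon\to0^+}|B_\epsilon|\ge1/(2|\beta'-\beta|)$.
\end{enumerate}
Consequently, $\supp\mu_X$ is exactly the set of $z$ at which
$\mathcal G_{\mathbf X}(z_\epsilon)$ has either no limit or a limit with
non-zero off-diagonal entries.
\end{theorem}

We use the $2\times2$ model for a pair of projections \cite{Halmos}. The
Brown measure in this case is already known \cite{Zhou1} (see also the
examples in \cite{BL}), and we rederive the little that we need.

\begin{proof}
After a translation, $X=s\sigma+it\rho$, where $s=(\alpha'-\alpha)/2$,
$t=(\beta'-\beta)/2$, and $\sigma,\rho$ are free Hermitian unitaries of
trace zero. Their joint distribution is determined by the fact that every
non-empty alternating word in them has trace zero. We may therefore take
them to be the matrix functions
\[
 \sigma(\theta)=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
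 \rho(\theta)=\begin{pmatrix}0&e^{i\theta}\\e^{-i\theta}&0\end{pmatrix},
 \qquad \tau=\frac1{4\pi}\int_{-\pi}^{\pi}\Tr(\,\cdot\,)\,d\theta .
\]
Indeed, the alternating words of odd length are off-diagonal, and those of
even length are non-zero powers of
$\sigma\rho=\operatorname{diag}(e^{-i\theta},e^{i\theta})$.

In this model,
$\tau(\log|X_z|)=\frac1{4\pi}\int\log|\det(z-X(\theta))|\,d\theta$. So
$\mu_X$ is the average over $\theta$ of the eigenvalue distributions of the
matrices $X(\theta)$. These eigenvalues vary continuously on the circle, and
hence $\supp\mu_X$ is the set of all of them.

If $z\notin\supp\mu_X$, then $z-X(\theta)$ has a continuous, hence bounded,
inverse. Thus $A_\epsilon\to\tau(X_z^{-1})$ and $B_\epsilon\to0$.

If $z\in\supp\mu_X$, then $z-X(\theta_0)$ is singular for some $\theta_0$.
Since $\|X(\theta_0+\varphi)-X(\theta_0)\|\le|t\varphi|$, the smallest
singular value of $z-X(\theta_0+\varphi)$ is at most $|t\varphi|$.
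Therefore, as $\epsilon\to0^+$,
\[
 |B_\epsilon|\ge\frac1{4\pi}\int_{-\pi}^{\pi}
 \frac{\epsilon\,d\varphi}{t^2\varphi^2+\epsilon^2}
 \longrightarrow\frac1{4|t|}=\frac1{2|\beta'-\beta|}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Atkinson} F.~V. Atkinson, \emph{Multiparameter spectral theory},
Bull. Amer. Math. Soc. \textbf{74} (1968), 1--27.

\bibitem{BL} P. Biane and F. Lehner, \emph{Computation of some examples of
Brown's spectral measure in free probability}, Colloq. Math. \textbf{90}
(2001), 181--211.

\bibitem{Brown} L.~G. Brown, \emph{Lidski\u{\i}'s theorem in the type II
case}, Geometric methods in operator algebras (Kyoto, 1983), Pitman Res.
Notes Math. Ser. 123, 1986, 1--35.

\bibitem{HallHo} B.~C. Hall and C.-W. Ho, \emph{The Brown measure of the sum
of a self-adjoint element and an imaginary multiple of a semicircular
element}, arXiv:2006.07168.

\bibitem{Halmos} P.~R. Halmos, \emph{Two subspaces}, Trans. Amer. Math. Soc.
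\textbf{144} (1969), 381--389.

\bibitem{JH} E. Jarlebring and M.~E. Hochstenbach, \emph{Polynomial
two-parameter eigenvalue problems and matrix pencil methods for stability of
delay-differential equations}, arXiv:0809.3634.

\bibitem{JN} A. Jarosz and M.~A. Nowak, \emph{A novel approach to
non-Hermitian random matrix models}, arXiv:math-ph/0402057.

\bibitem{Lehner} F. Lehner, \emph{On the computation of spectra in free
probability}, J. Funct. Anal. \textbf{183} (2001), 451--471.

\bibitem{LNSZ} F. Lehner, A. Nica, K. Szpojankowski and P. Zhong, \emph{On
the Brown measure of $x+iy$, with $x,y$ selfadjoint and $y$ free Poisson},
arXiv:2512.23528.

\bibitem{RE} N.~R. Rao and A. Edelman, \emph{The polynomial method for
random matrices}, arXiv:math/0601389.

\bibitem{Zhou1} M.~S. Zhou, \emph{The Brown measure of non-Hermitian sums of
projections}, arXiv:2411.13804.

\bibitem{Zhou2} M.~S. Zhou, \emph{Quaternionic Green's function and the
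Brown measure of atomic operators}, arXiv:2411.17166.

\end{thebibliography}

\end{document}
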